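# Predictive Correlation Screening: Poisson Limits for Arbitrary Designs in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predictive Correlation Screening (PCS), due to Firouzi, Rajaratnam and Hero, controls false discoveries through a Poisson-like limit theorem for regressors with sparse covariance. We prove a Poisson approximation under the null hypothesis that holds for every matrix of regressors and every covariance of the Gaussian responses. The error in the probability of a discovery is at most three times the excess of the variance of the edge count over its mean, plus a remainder. The remainder vanishes as the dimension and the sample size grow, at any relative rate. We also show that the Poisson formula for this one probability is asymptotically correct if and only if the whole count converges to a Poisson law in total variation. For uncorrelated responses the variance criterion extends to every degree threshold, provided that either the sample size or the number of responses diverges. It can fail when both are bounded.

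## I. Introduction

Suppose that $n$ samples are available for fitting the linear model
$$\mathbf Y=\mathbf a_1X_1+\cdots+\mathbf a_pX_p+\boldsymbol\epsilon ,$$
where $\mathbf Y$ has $q$ components and $p\gg n$. PCS [1] thresholds a normalized form of the min-norm least squares coefficients at a level $\rho$. This produces a bipartite graph between regressors and responses, and a regressor of degree at least $\delta$ is called a discovery. The main theorem of [1], its Propositions 1 and 2, states that the probability of a discovery approaches $1-e^{-\xi}$, where $\xi$ is the asymptotic mean number of discoveries. The PCS p-values rest on this formula. The theorem keeps $n$ fixed and assumes sparse covariances. It also requires a dependency coefficient to vanish, and this coefficient conditions on almost all variables at once.

Earlier work on such limits restricts either the law of the regressors or the dimension. The theory of [1] follows that of correlation screening [2], and is developed further for one response in [3]. Wei, Rajaratnam and Hero [4] obtain compound Poisson limits for correlation graphs, again for fixed $n$ and under sparsity. Zhang [5] allows any sample size but takes independent regressors. Fan, Shao and Zhou [6] approximate the largest spurious correlation by a Gaussian maximum under general covariance, when $\log p$ is at most a small power of $n$.

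For deterministic designs, Benjamini, Schramm and Sodin [7] prove Poisson statistics for well separated points at levels of order $n^{-1/2}$, rather than in the tail. Hoehner and Kur [8] treat arbitrary designs with $q=\xi=1$ and $\log p=o(\sqrt n)$, and bound the probability of a discovery from one side.

We prove three results. First, for $\delta=1$, the variance of the edge count controls the error of the Poisson formula for every design, with no relation imposed between $n$ and $p$. The error of the formula in turn controls the total variation distance to the Poisson law. Second, for uncorrelated responses the variance criterion holds for all $\delta$ whenever $n+q\to\infty$. Third, we deduce the limiting familywise error rate of PCS in Gaussian models with active variables and dense covariance. Variance bounds of this kind are classical for positively related indicators [9]. The edge indicators here need not be positively related, and the bound for Gaussian exceedances in [10] uses the absolute values of all covariances.

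Section II sets up the notation. Section III states the Poisson approximations, and Section IV applies them to PCS. The proofs are in the appendix.

## II. Under-determined regression and U-scores

Let $n\ge3$ and $m=n-1$. The U-score of a data column is obtained by centering it, scaling it to unit length, and writing it in a fixed orthonormal basis of $\mathbf 1^\perp$. It is a unit vector in $\mathbb R^m$. Let $\mathbb U^x=[U^x_1,\dots,U^x_p]$ contain the scores of the regressors, and let $V_1,\dots,V_q$ be the scores of the responses. PCS thresholds the inner products $\langle\tilde U_i^x,V_j\rangle$, where
$$\tilde U^x_i=\frac{(\mathbb U^x\mathbb U^{xT})^{-1}U_i^x}{\|(\mathbb U^x\mathbb U^{xT})^{-1}U_i^x\|}.$$

We assume that the $n$ response vectors are i.i.d. Gaussian with positive variances and an arbitrary, possibly singular, correlation matrix $R_y$. The $V_j$ are then the normalized columns of an $m\times q$ matrix with i.i.d. $N(0,R_y)$ rows. Each $V_j$ is uniform on the sphere.

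A *design* is any list $U_1,\dots,U_p$ of unit vectors in $\mathbb R^m$, either deterministic or independent of the responses. When the regressors are independent of the responses, both $(\tilde U_i^x)$ and $(U_i^x)$ are designs, whatever the law of the regressors.

Fix $\rho\in(0,1)$ and join $i$ to $j$ if $|\langle U_i,V_j\rangle|\ge\rho$. Every edge has the same probability $P_0$, the normalized area of two antipodal caps. Let $M$ be the number of edges. For $1\le\delta\le q$ let $N_\delta$ be the number of indices $i$ of degree at least $\delta$; this is the count $N^{xy}_{\delta,\rho}$ of [1]. Note that $N_1>0$ exactly when $M>0$. Put
$$\lambda=E[M]=pqP_0,\qquad \xi=p\binom q\delta P_0^\delta,\qquad \varepsilon=\frac{(\log n)^{3/2}}{\sqrt n}+P_0^{1/1800}.$$
We write $\mathrm{Po}(\lambda)$ for the Poisson law and $d_{TV}$ for total variation distance. Constants $C$ are absolute unless their arguments are shown. Numerical constants have not been optimized.

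## III. Asymptotic theory

The first proposition concerns $\delta=1$, the case used in the two-stage predictor of [1].

**Proposition 1.** *The following hold for all $n,p,q,\rho$, every design and every $R_y$.*

*(a) For $0\le z\le1$,*
$$-C\varepsilon\lambda\ \le\ E[z^M]-e^{-\lambda(1-z)}\ \le\ 3(\operatorname{Var}M-\lambda)+C\varepsilon(\lambda+\lambda^2).\tag{1}$$

*(b) If $\lambda\le B$ and $0<\gamma<1$, then*
$$d_{TV}(M,\mathrm{Po}(\lambda))\le C(\gamma,B)\Big(\big|P(N_1>0)-(1-e^{-\lambda})\big|+\varepsilon\Big)^{\gamma}.\tag{2}$$

The left side of (1) is a Šidák-type bound of the kind studied in [8]. The Poisson limit comes from the right side of (1) and from (2). Taking $z=0$ in (1) gives the following consequence.

**Corollary 1.** *Let $n\to\infty$, $pq\to\infty$ and $\lambda\to\kappa\in(0,\infty)$, with arbitrary designs and arbitrary $R_y$. Then*
$$P(N_1>0)\to1-e^{-\kappa}\quad\Longleftrightarrow\quad d_{TV}(M,\mathrm{Po}(\kappa))\to0 .$$
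*Both statements hold if $\limsup\operatorname{Var}M\le\kappa$. When $M^2$ is uniformly integrable, this variance condition is also necessary.*

The next proposition treats all degree thresholds. It includes the case of fixed $n$ and growing $q$.

**Proposition 2.** *Let $R_y=I$ and $\xi\le B$. For any design put $\lambda_\delta=E[N_\delta]=p\,P(\mathrm{Bin}(q,P_0)\ge\delta)$ and*
$$\mathcal E=(\operatorname{Var}N_\delta-\lambda_\delta)_++\min\{\varepsilon,q^{-1/\delta}\}+1/p .$$
*Then, for $0<\gamma<1$,*
$$\big|P(N_\delta>0)-(1-e^{-\lambda_\delta})\big|\le C(\delta,B)\,\mathcal E,\qquad d_{TV}(N_\delta,\mathrm{Po}(\lambda_\delta))\le C(\gamma,\delta,B)\,\mathcal E^\gamma .$$
*In particular, let $\delta$ be fixed, $p\to\infty$, $n+q\to\infty$ and $\xi\to\kappa\in(0,\infty)$. If $\limsup\operatorname{Var}N_\delta\le\kappa$, then $N_\delta\to\mathrm{Po}(\kappa)$ in total variation.*

The variance involves only pairs of regressors. Suppose, for example, that the $U_i$ are uniform and merely pairwise independent. The area $A$ common to the double caps around $U_1$ and $U_2$ satisfies $A\le P_0$ and $E[A]=P_0^2$. Hence $E[A^a]\le P_0^{a+1}$ for $a\ge1$. A union bound over pairs of $\delta$-sets of responses gives $E[N_\delta(N_\delta-1)]\le\xi^2+O(pP_0)$, with no remainder when $\delta=1$. The variance condition therefore holds if $\delta=1$ or $pP_0\to0$.

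Three examples show the limits of these statements.

*The linear dependence on the variance is of the right order.* Take $q=1$ and independent uniform scores, except that a fraction $a$ of the regressors come in identical pairs. Then $\operatorname{Var}M-\lambda\to a\kappa$ and $P(M=0)\to e^{-\kappa(1-a/2)}$.

*The condition $n+q\to\infty$ cannot be dropped.* Fix $n$ and $q$, and let $\rho\to1$. For small $\mu>0$ one can place disjoint double caps of total area tending to $\mu-\mu^2/2$. Put two regressors at the center of each of a subfamily of total area $\mu^2/2+o(1)$, and one at the center of each remaining cap. The mean and variance of $N_1$ both tend to $q\mu$, but $N_1\le2q$.

*For $\delta\ge2$, sparsity alone does not give the limit stated in [1].* Fix $n$, and let $\delta=2$, $R_y=I$, $q=o(\sqrt p)$ and $\xi\to\kappa>0$. A discovery requires two response scores to lie, up to sign, within twice the cap radius. Thus $P(N_2>0)=O(q^2P_0)=O(q/\sqrt p)\to0$, even for independent regressors.

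## IV. Predictive Correlation Screening

Proposition 1 can be applied conditionally on the observed regressors. Let $\Psi(r)$ be the area common to two double caps whose centers have inner product $r$. If $R_y=I$, the conditional variance excess for PCS is
$$v=q\Big[\sum_{i\ne i'}\Psi\big(\langle\tilde U^x_i,\tilde U^x_{i'}\rangle\big)-p^2P_0^2\Big].$$
Under the null hypothesis, the conditional probability of a discovery lies between $1-e^{-\lambda}-3v-C\varepsilon(\lambda+\lambda^2)$ and $1-e^{-\lambda}+C\varepsilon\lambda$. Unlike a sparsity assumption, $v$ can be evaluated exactly from the data.

We next allow active variables. Let the samples of $(\mathbf X,\mathbf Y)$ be i.i.d. and jointly Gaussian, with correlation matrices $R_x=[r^x_{ii'}]$ and $R_y=[r^y_{jj'}]$. Call a regressor inactive if it is uncorrelated with $\mathbf Y$.

**Proposition 3.** *Let $n,p\to\infty$ and $\lambda\to\kappa\in(0,\infty)$, and assume $n^2\|R_x\|_F/p=o(1-\rho^2)$. Suppose that there are a set $\mathcal I$ of $p-o(p)$ inactive regressors and a set $\mathcal J$ of $q-o(q)$ responses such that*
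$$\sum_{(i,j)\ne(i',j')\in\mathcal I\times\mathcal J}\Big(P_0^{\,2/(1+\min\{|r^x_{ii'}|,\,|r^y_{jj'}|\})}-P_0^2\Big)\to0.\tag{3}$$
*Then the number of PCS edges at inactive regressors converges to $\mathrm{Po}(\kappa)$ in total variation. In particular, the familywise error rate tends to $1-e^{-\kappa}$.*

Since $P_0\le(1-\rho^2)^{(n-2)/2}$, the condition on $\|R_x\|_F$ holds if $\|R_x\|_F\le p^{1-c}$ and $n\le p^{c/3}$ for some $c>0$, and $\log q=O(\log p)$. This includes the sample size $n\asymp\log p$ used for support recovery in [1], which a limit theorem for fixed $n$ does not cover.

Condition (3) is an analogue of Berman's condition [11]. Under block sparsity every term is zero once the blocks are removed. For $q=1$ it also holds if $|r^x_{ii'}|\le\min\{r,C|i-i'|^{-b}\}$ for $i\ne i'$, with any $r<1$ and $b>0$. To see this, split the sum at $|i-i'|=p^a$ for a small $a>0$.

## V. Conclusion

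Once the sample size grows, however slowly, a single second moment suffices for the Poisson formula behind PCS. No model for the regressors is needed, and for $\delta=1$ the formula is equivalent to a full Poisson limit. Propositions 1 and 2 concern Gaussian responses under the null hypothesis. Correlated responses with $\delta\ge2$, and arbitrary designs with active variables, are not treated here.

## Appendix

We first prove two inequalities for rare Gaussian exceedances. We then show that, after conditioning on most of the randomness in the responses, the edges become such exceedances.

Write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and put $\bar\Phi=1-\Phi$ and $\theta=1-z$. We use the bounds $t\le\varphi(t)/\bar\Phi(t)\le t+1$ for $t\ge0$.

In Lemmas 1 and 2, the finitely many variables $Z_k$ are jointly Gaussian and standard, with arbitrary correlation matrix $R=[r_{kl}]$. Put
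$$H_k=\{Z_k>t_k\},\quad \pi_k=\bar\Phi(t_k),\quad W=\sum_k1_{H_k},\quad\Lambda=\sum_k\pi_k,\quad G(z)=E[z^W].$$
Let $t_0\ge t_*$, where $t_*$ is a sufficiently large absolute constant, and let $\eta=e^{-t_0^2/10}$.

The use of barycenters in one-sided Gaussian inequalities goes back to [12]. The truncated Gaussians below also appear in [13].

**Lemma 1.** *If all $t_k\ge t_0$, then $(G(z)+4\eta)e^{-\Lambda z}$ is nonincreasing on $[0,1]$. In particular,*
$$G(z)\ge e^{-\theta\Lambda}-4\eta\min\{1,\Lambda\}.\tag{4}$$

*Proof.* We first show that
$$P(W=1)\le\Lambda P(W=0)+4\eta\Lambda.\tag{5}$$
By continuity we may assume that $R$ is nonsingular. For $x\in\mathbb R$ let
$$f_k(x)=\varphi(x)\,P(Z_l\le t_l\text{ for all }l\ne k\mid Z_k=x)\,/\,P(W=0).$$
On $(-\infty,t_k]$ this is the density of $Z_k$ given $W=0$. Call its mean $\mu_k$. Gaussian integration by parts gives $\mu_k=-\sum_lr_{kl}f_l(t_l)$. Since $R$ is positive semidefinite,
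$$\sum_kf_k(t_k)\mu_k\le0.\tag{6}$$

The function $\psi=\varphi/\Phi$ decreases from $\infty$ to $0$. The function $v+\psi(v)$ increases, because its derivative is the variance of a truncated normal. Define $v_k$ by $\psi(v_k)=f_k(t_k)$, and let $f_k^*(x)=\varphi(x-t_k+v_k)/\Phi(v_k)$.

By Prékopa's theorem, $\log(f_k/f_k^*)$ is concave on $\mathbb R$. It vanishes at $t_k$. It is nonnegative at some point left of $t_k$, since both functions integrate to one over $(-\infty,t_k]$. Hence $f_k\le f_k^*$ on $[t_k,\infty)$. On $(-\infty,t_k]$, the difference $f_k-f_k^*$ can change sign only from negative to positive, so $\mu_k$ is at least the mean of $f_k^*$ there. These two facts give
$$P(H_k,\,W=1)\le P(W=0)\frac{\bar\Phi(v_k)}{\Phi(v_k)},\qquad\mu_k\ge t_k-v_k-\psi(v_k).\tag{7}$$
Set
$$b_k=(1+\eta)\pi_k+\psi(v_k)\big(t_k-v_k-\psi(v_k)\big).$$
By (6) and (7), $\sum_kb_k\le(1+\eta)\Lambda$. We distinguish two cases.

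If $v_k\ge t_0/2$, convexity of $\bar\Phi$ on $[0,\infty)$ gives $\bar\Phi(v_k)\le\pi_k+\varphi(v_k)(t_k-v_k)$. In this range $1/\Phi(v_k)\le1+\eta$ and $\psi(v_k)^2\le\eta\bar\Phi(v_k)/\Phi(v_k)$. Dividing by $\Phi(v_k)$ yields $(1-\eta)\bar\Phi(v_k)/\Phi(v_k)\le b_k$.

If $v_k<t_0/2$, then $t_k-v_k-\psi(v_k)\ge1$. Hence $b_k\ge\varphi(t_0/2)$, and so $\pi_k\le\eta b_k$.

In both cases $P(H_k,W=1)\le(P(W=0)+2\eta)b_k$. Summing over $k$ proves (5).

Now retain each index independently with probability $\theta>0$, and apply (5) to the retained family. Exactly one retained event occurs with probability $\theta G'(z)$. The probability that $k$ is retained and no retained event occurs is at most $\theta G(z)$. Averaging (5) therefore gives $G'\le\Lambda G+4\eta\Lambda$, which is the stated monotonicity. Comparing $z$ with $1$ gives (4). $\square$

The next proof follows the argument for Janson's inequality [14], with Lemma 1 in place of Harris's inequality.

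**Lemma 2.** *If all $t_k\in[2t_0,18t_0]$, then $D:=E[W(W-1)]-\Lambda^2+\eta\Lambda$ is nonnegative, and*
$$G(z)\le e^{-\theta\Lambda}+3D+5\eta\Lambda,\qquad0\le z\le1.$$

*Proof.* Fix $k\ne l$. Put $r=r_{kl}$ and $x=r\varphi(t_k)\varphi(t_l)/(\pi_k\pi_l)$, so that $4t_0^2|r|\le|x|\le400t_0^2|r|$. We claim that for an absolute constant $r_0\in(0,1/40]$,
$$P(H_k\cap H_l)\ge\pi_k\pi_l(1+x)\quad\text{always},\qquad P(H_k\cap H_l)\ge2\pi_k\pi_l(1+x)\quad\text{if }r\ge r_0.\tag{8}$$

Let $|r|\le1/2$. The logarithm of the ratio of the joint density to the product density at $(a,b)$ is at least
$$\frac{2rab-r^2(a^2+b^2)}{2(1-r^2)}.$$
Average this over independent standard normals conditioned to exceed $t_k$ and $t_l$. Their means are $\varphi(t_k)/\pi_k$ and $\varphi(t_l)/\pi_l$, and their second moments are $O(t_0^2)$. Jensen's inequality gives, for an absolute constant $C_0\ge1$,
$$P(H_k\cap H_l)\ge\pi_k\pi_l\exp(x-C_0x^2/t_0^2).\tag{9}$$

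Take $r_0=1/(1600C_0)$. The first bound in (8) is trivial for $x\le-1$. If $x>-1$ and $r\le r_0$, then $|r|\le1/2$ and $C_0(1+x_+)/t_0^2\le1/2$. The first bound then follows from (9) and the inequality $x-\log(1+x)\ge x^2/(2(1+x_+))$.

At $r=r_0$ the exponent in (9) is at least $2r_0t_0^2$. By Slepian's inequality $P(H_k\cap H_l)$ is nondecreasing in $r$. Since $e^{2r_0t_0^2}\ge2(1+400t_0^2)$, both bounds hold for $r\ge r_0$. This proves (8).

We have $\sum_{k,l}r_{kl}\varphi(t_k)\varphi(t_l)\ge0$ and $\eta\pi_k\ge\pi_k^2+\varphi(t_k)^2$. Together with (8), these give
$$D\ge\sum_{k\ne l}\big[P(H_k\cap H_l)-\pi_k\pi_l-r_{kl}\varphi(t_k)\varphi(t_l)\big]\ge\frac12\sum_{k\ne l:\ r_{kl}\ge r_0}P(H_k\cap H_l).\tag{10}$$

Condition on $Z_k=y\in(t_k,40t_0]$. If $r_{kl}<r_0$, then $H_l$ is either impossible or a Gaussian exceedance with standardized threshold $(t_l-r_{kl}y)/\sqrt{1-r_{kl}^2}\ge t_0$. Apply (4) to these indices and a union bound to the others:
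$$E[z^{W-1}\mid Z_k=y]\ge\exp\Big(-\theta\sum_{l\ne k}P(H_l\mid Z_k=y)\Big)-4\eta-\sum_{l\ne k:\ r_{kl}\ge r_0}P(H_l\mid Z_k=y).$$
Also $P(Z_k>40t_0\mid H_k)\le\eta$, and $G'(z)=\sum_k\pi_kE[z^{W-1}\mid H_k]$. Jensen's inequality in $(k,y)$ and (10) now give
$$G'(z)\ge\Lambda\exp\big(-\theta E[W(W-1)]/\Lambda\big)-5\eta\Lambda-2D\ge\Lambda e^{-\theta\Lambda}-3D-5\eta\Lambda .$$
Integrating from $z$ to $1$ proves the lemma. $\square$

We now return to the sphere. Let $Q(x)=P(\langle u,V_1\rangle\ge x)$ for a unit vector $u$, so that $P_0=2Q(\rho)$. The density of $\langle u,V_1\rangle$ is proportional to $(1-y^2)^{(m-3)/2}$. Integrating the derivative of $(1-y^2)^{(m-1)/2}/y$ over $[x,1]$ shows that
$$\frac{(m-1)x}{1-x^2}\le-\frac{Q'(x)}{Q(x)}\le\frac{(m-1)x}{1-x^2}+\frac1x,\qquad0<x<1.\tag{11}$$
Put
$$L=\log m,\quad T=20\sqrt L,\quad\tau=\min\{T,\rho\sqrt m\},\quad s=\sqrt{1-\rho^2},\quad\Delta=\frac{s^2}{m\rho}.$$
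Enumerate the $2pq$ events $\{\pm\langle U_i,V_j\rangle\ge\rho\}$ as $E_k$. Then $M=\sum_k1_{E_k}$.

Splitting off a small independent Gaussian component is a known device for finding Poisson structure; see [15]. Here the component is chosen large enough to make each edge conditionally rare, and small enough that the curvature of the caps is negligible.

**Lemma 3.** *Let $m$ and $\tau$ exceed a large absolute constant. On a suitable probability space there are a $\sigma$-field $\mathcal F$, events $A_k\in\mathcal F$, events $\Gamma_k$, $\mathcal F$-measurable thresholds $t_k$ and variables $Z_k$ with the following properties. Given $\mathcal F$, the $Z_k$ for which $A_k$ occurs are jointly Gaussian and standard. With $H_k=A_k\cap\{Z_k>t_k\}$:*

*(i) on $A_k$ we have $\tau/3\le t_k\le3\tau$ and $P(\Gamma_k^c\mid\mathcal F)\le m^{-5}\bar\Phi(3T)^2$;*

*(ii) $H_k\cap\Gamma_k\subset E_k$;*

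*(iii) $P(H_k\,\triangle\,E_k)\le C\varepsilon Q(\rho)$.*

*Proof.* We include the design in $\mathcal F$ and treat it as fixed. Write $E_k=\{\langle u,V\rangle\ge\rho\}$, where $V=Y/\|Y\|$ and $Y$ is the relevant Gaussian column. Let $\zeta=C_1\sqrt{L/m}$ with $C_1$ a large absolute constant.

We will arrange (i), together with $P(E_k\setminus(A_k\cap\Gamma_k))\le3m^{-5}Q(\rho)$ and
$$\{Z_k>t_k\}\subset E_k\subset\{Z_k\ge t_k-CT\zeta\}\quad\text{on }A_k\cap\Gamma_k.\tag{12}$$
These properties suffice. Indeed, (ii) is immediate. By (i) and (ii), $P(H_k\setminus E_k)\le m^{-5}P(H_k)$, so $P(H_k)\le2Q(\rho)$. On $A_k$ we have $\bar\Phi(t_k-CT\zeta)\le(1+O(T^2\zeta))\bar\Phi(t_k)$, and $T^2\zeta=O(\varepsilon)$. This gives (iii).

*Case 1: $\rho\sqrt m<T$.* Let $\mathcal F$ contain only the design, and let $A_k$ be the whole space. Take
$$Z_k=\langle u,Y\rangle,\qquad t_k=\rho\sqrt m\,(1+\zeta),\qquad\Gamma_k=\big\{\,\big|\|Y\|/\sqrt m-1\big|\le\zeta\big\}.$$
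Since $\bar\Phi(3T)\ge m^{-C}$, Gaussian concentration gives (i) when $C_1$ is large. The event $\Gamma_k$ is independent of $E_k$, and (12) holds by construction.

*Case 2: $\rho\sqrt m\ge T$.* Put $\sigma=T\Delta/s$ and $\beta=m\sigma^2$. Then $\beta\le1$ and $\rho\beta=T^2\Delta$. Realize the response scores as the normalized columns of $\mathbb Y'+\sqrt\beta\,\mathbb Y''$, where the two matrices are independent and have i.i.d. $N(0,R_y)$ rows. Let $\mathcal F$ be generated by the design and $\mathbb Y'$.

For the relevant columns $Y',Y''$ put
$$V'=Y'/\|Y'\|,\qquad g=\langle Y'',V'\rangle,\qquad Y^\perp=Y''-gV',\qquad x'=\langle u,V'\rangle .$$
Let $\Gamma_k$ be the event that $\|Y'\|-\sqrt m$, $\|Y^\perp\|-\sqrt m$ and $g$ are all at most $\zeta\sqrt m$ in absolute value. Define
$$t=\frac{\rho\sqrt{1+\beta}-x'}{T\Delta},\qquad A_k=\{0.4T\le t\le2T\}\cap\big\{\big|\|Y'\|-\sqrt m\big|\le\zeta\sqrt m\big\},\qquad Z_k=\frac{\langle u,Y^\perp\rangle}{\sqrt{1-x'^2}} .$$
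Given $\mathcal F$, the $Z_k$ are linear forms in $\mathbb Y''$ with unit variance. For large $C_1$, Gaussian concentration gives the probability bound in (i), and also $P(\Gamma_k^c)\le m^{-5}$.

Let $\alpha$ be the angle between $V$ and $V'$, and let $\nu=\sqrt m/(\|Y'\|+\sqrt\beta g)$. On $\Gamma_k$ we have $\nu=1+O(\zeta)$ and
$$V=(V'+\sigma\nu Y^\perp)\cos\alpha,\qquad\tan\alpha=\sqrt\beta\,(1+O(\zeta)),\qquad\sec\alpha=\sqrt{1+\beta}+O(\beta\zeta).$$
On $A_k$ we have $|x'-\rho|\le2T^2\Delta\le2\rho$. Hence $|x'^2-\rho^2|\le8T^2s^2/m$, and so $\sqrt{1-x'^2}=s(1+O(\zeta))$. On $A_k\cap\Gamma_k$ the event $E_k$ is therefore equivalent to
$$Z_k\ge\frac{\rho\sec\alpha-x'}{\sigma\nu\sqrt{1-x'^2}}=t+O(T\zeta).$$
Taking $t_k=t+C_2T\zeta$ with a large absolute $C_2$ gives (12) and the rest of (i).

It remains to show that $A_k\cap\Gamma_k$ is likely given $E_k$. Put $x=\langle u,V\rangle$. The law of $(Y',Y'')$, the event $\Gamma_k$ and the angle $\alpha$ are invariant under simultaneous rotations. Hence $V$ is independent of $(1_{\Gamma_k},\alpha)$, and
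$$x'=x\cos\alpha+\omega\sqrt{1-x^2}\,\sin\alpha .$$
Here $\omega$ is distributed as a coordinate of a uniform unit vector in $\mathbb R^{m-1}$, independently of $(V,1_{\Gamma_k},\alpha)$.

By (11), $P(x>\rho+10L\Delta\mid E_k)\le m^{-5}$. Also $P(|\omega|>4\sqrt{L/m})\le2e^{-8L(m-1)/m}\le m^{-5}$. Outside these two events, on $E_k\cap\Gamma_k$, consider the identity
$$T\Delta\,t=\rho(\sqrt{1+\beta}-\cos\alpha)-(x-\rho)\cos\alpha-\omega\sqrt{1-x^2}\,\sin\alpha .$$
The first term equals $T^2\Delta\,((1+\beta)^{-1/2}+O(\zeta))$, which lies between $0.7\,T^2\Delta$ and $1.01\,T^2\Delta$. The second is at most $10L\Delta=0.025\,T^2\Delta$ in absolute value. The third is at most $4.04\sqrt L\,\sigma s=0.202\,T^2\Delta$ in absolute value. Thus $0.4T\le t\le2T$, and $A_k$ occurs. $\square$

**Lemma 4.** *Let $W$ be a nonnegative integer-valued variable, $\lambda\le B$ and $0<\gamma<1$. Put $d=\sup_{0\le z\le1}|E[z^W]-e^{-\theta\lambda}|$. Then $d_{TV}(W,\mathrm{Po}(\lambda))\le C(\gamma,B)d^\gamma$.*

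*Proof.* The function $F(z)=E[z^W]-e^{\lambda(z-1)}$ is analytic and bounded by $2$ in the unit disc. Slit the disc along $[0,1)$, and let $h(z)$ be the harmonic measure of the slit. The two-constants theorem gives $|F(z)|\le2d^{h(z)}$.

Since $h(z)\to1$ as $z\to0$, there is $a=a(\gamma)>0$ such that $|F|\le2d^{\sqrt\gamma}$ on $|z|=a$. By Cauchy's estimate, the $k$th Taylor coefficient of $F$ is at most $2a^{-k}d^{\sqrt\gamma}$ in absolute value. Therefore
$$d_{TV}=\sum_k\Big(\frac{e^{-\lambda}\lambda^k}{k!}-P(W=k)\Big)_+\le\sum_k\Big(\frac{B^k}{k!}\Big)^{1-\sqrt\gamma}\big(2a^{-k}d^{\sqrt\gamma}\big)^{\sqrt\gamma}=C(\gamma,B)d^\gamma.\qquad\square$$

***Proof of Proposition 1.*** If $m$ or $\rho\sqrt m$ is below a fixed constant, then $\varepsilon$ is bounded away from zero. Both claims then hold by enlarging the constants, because the two generating functions lie in $[1-\lambda,1]$ and $\operatorname{Var}M-\lambda\ge-\lambda$.

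Otherwise apply Lemma 3, and put $t_0=\tau/6$ and $\eta=e^{-\tau^2/360}$. If $\tau=T$, then $\eta\le1/m$. If $\tau<T$, then Case 1 of Lemma 3 gives $P_0\ge\bar\Phi(3\tau)\ge e^{-5\tau^2}$. In both cases $\eta\le\varepsilon$. Let
$$W=\sum_k1_{H_k},\qquad\pi_k=P(H_k\mid\mathcal F),\qquad\Lambda=\sum_k\pi_k,\qquad\lambda'=E[\Lambda].$$
By (i), Lemmas 1 and 2 apply conditionally on $\mathcal F$. By (iii),
$$|\lambda-\lambda'|\le E|M-W|\le C\varepsilon\lambda.\tag{13}$$

*(a)* By (4) and Jensen's inequality, $E[z^W]\ge e^{-\theta\lambda'}-4\eta\lambda'$. With (13) this gives the lower bound.

For the upper bound, note that $\pi_k\ge\bar\Phi(3T)$ on $A_k$. So (i) and (ii) give
$$P(H_k\cap H_l\mid\mathcal F)\le P(E_k\cap E_l\mid\mathcal F)+2m^{-5}\pi_k\pi_l .$$
The conditional quantity $D$ of Lemma 2 therefore satisfies
$$E[D]\le E[M(M-1)]-(1-2m^{-5})(\lambda'^2+\operatorname{Var}\Lambda)+\eta\lambda' .$$
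Lemma 2 and Taylor's formula give
$$E[z^W]\le e^{-\theta\lambda'}+\tfrac12\operatorname{Var}\Lambda+3E[D]+5\eta\lambda' .$$
After substitution the coefficient of $\operatorname{Var}\Lambda$ is negative, so that term can be dropped. The upper bound now follows from (13) and the identity $E[M(M-1)]-\lambda^2=\operatorname{Var}M-\lambda$.

*(b)* Put $X(z)=E[z^W\mid\mathcal F]+4\eta-e^{-\theta\Lambda}$. Lemma 1 gives $0\le X(z)\le\min\{2,e^{\Lambda}X(0)\}$. Define
$$d_0=P(W=0)+4\eta-e^{-\lambda'}=E[X(0)]+\big(E[e^{-\Lambda}]-e^{-\lambda'}\big).$$
Both terms on the right are nonnegative. By (13), $d_0\le|P(M=0)-e^{-\lambda}|+C(B)\varepsilon$.

Since $e^{-y}-1+y\ge e^{-1}\min\{y^2,|y|\}$ for all real $y$, we have
$$J:=E\min\{(\Lambda-\lambda')^2,|\Lambda-\lambda'|\}\le C(B)d_0 .$$
Taylor's formula gives $0\le E[e^{-\theta\Lambda}]-e^{-\theta\lambda'}\le J$. Moreover,
$$E[X(z)]\le e^{\lambda'+1}E[X(0)]+2P(\Lambda>\lambda'+1)\le C(B)d_0 .$$
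Hence $|E[z^W]-e^{-\theta\lambda'}|\le C(B)d_0+4\eta$ on $[0,1]$. Now (13) and Lemma 4 give (2). $\square$

***Proof of Proposition 2.*** Fix the design and write $N=N_\delta$. The edge indicators form a $p\times q$ array with independent columns. We use Lindeberg's replacement method on these columns.

Let $N^{(j)}$ count the rows with at least $\delta$ ones after all entries in columns $j+1,\dots,q$ are replaced by independent Bernoulli$(P_0)$ variables. Then $N^{(q)}=N$, and $N^{(0)}$ is $\mathrm{Bin}(p,\lambda_\delta/p)$. The arrays for $N^{(j)}$ and $N^{(j-1)}$ differ only in column $j$. Leaving out that column, let $B_j$ count the rows with at least $\delta$ ones, and let $S_j$ be the set of rows with exactly $\delta-1$ ones.

For a fixed set $S$, let $M(S)$ count the edges between $S$ and one response. Put $g(S)=E[z^{M(S)}]-(1-\theta P_0)^{|S|}$. Then
$$F(z):=E[z^N]-E[z^{N^{(0)}}]=\sum_jE[z^{B_j}g(S_j)].\tag{14}$$
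In every array the entries of a single row are i.i.d. Bernoulli$(P_0)$. Hence
$$\sum_jP_0E|S_j|=\delta p\,P(\mathrm{Bin}(q,P_0)=\delta)\le\delta\lambda_\delta.\tag{15}$$

Let $c_{ii'}$ be the covariance of entries $i$ and $i'$ in an original column. Put
$$D(S)=\sum_{i\ne i'\in S}c_{ii'},\qquad w_{ii'}=\sum_jP(i,i'\in S_j).$$
Let $I_i$ indicate that $i$ is a discovery. The same replacement, applied to $I_iI_{i'}$, gives $\operatorname{Cov}(I_i,I_{i'})=c_{ii'}w_{ii'}$. Therefore
$$D_N:=\sum_jE[D(S_j)]=\operatorname{Var}N-\lambda_\delta+\lambda_\delta^2/p.\tag{16}$$

We next bound $\Omega=P_0^2\sum_{i\ne i'}w_{ii'}$. Let $K=q^{1/\delta}$. If $c_{ii'}>KP_0^2$, then $P_0^2w_{ii'}\le E[I_iI_{i'}]/K$. Otherwise every column has ones in both rows with probability at most $2KP_0^2$. A union bound over two sets of $\delta-1$ columns then gives
$$P_0^2w_{ii'}\le q(2K)^{\delta-1}\binom{q-1}{\delta-1}^2P_0^{2\delta}=\frac{2^{\delta-1}\delta^2\xi^2}{Kp^2}.$$
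Summing over pairs,
$$\Omega\le C(\delta)q^{-1/\delta}(E[N^2]+\xi^2).\tag{17}$$

We estimate (14) in two ways. First, $0\le z^k-1+\theta k\le k(k-1)/2$ for integers $k\ge0$. Since $M(S)$ has the same mean as $\mathrm{Bin}(|S|,P_0)$, it follows that $|g(S)|\le D(S)/2+|S|(|S|-1)P_0^2$. Thus
$$|F(z)|\le D_N/2+\Omega.\tag{18}$$

Second, put $\mu=|S|P_0$. Then $\operatorname{Var}M(S)-\mu\le D(S)$ and $0\le e^{-\theta\mu}-(1-\theta P_0)^{|S|}\le\mu P_0$. Proposition 1(a) gives
$$0\le g(S)+C\varepsilon\mu\le3D(S)+C'\varepsilon(\mu+\mu^2).$$
Since $0\le z^{B_j}\le1$, equations (14)–(16) yield
$$-C\varepsilon\delta\lambda_\delta\le F(z)\le3D_N+C\varepsilon(\delta\lambda_\delta+\Omega).\tag{19}$$

After (17) is inserted, the bounds (18) and (19) are affine in $E[N^2]$, and $\lambda_\delta$ does not depend on the design. They can therefore be averaged over a random design. Finally, $\lambda_\delta\le\xi\le B$ and $|E[z^{N^{(0)}}]-e^{-\theta\lambda_\delta}|\le\lambda_\delta^2/p$. We obtain
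$$\sup_{0\le z\le1}\big|E[z^N]-e^{-\theta\lambda_\delta}\big|\le C(\delta,B)\,\mathcal E .$$
The case $z=0$ and Lemma 4 give the two stated bounds.

For the limit, $p\to\infty$ and $\xi\to\kappa$ force $qP_0\to0$. Hence $\lambda_\delta\to\kappa$ and $P_0\to0$. Together with $n+q\to\infty$ and the variance condition, this gives $\mathcal E\to0$. $\square$

***Proof of Proposition 3.*** We first use the scores $U_i^x$ in place of $\tilde U_i^x$. The scores of the inactive regressors are independent of the responses, so they form a design.

Gaussian hypercontractivity [16] states that standard Gaussian vectors $Z,Z'$ with cross covariance $rI$ satisfy
$$P(Z\in A,\,Z'\in A')\le\big(P(Z\in A)P(Z'\in A')\big)^{1/(1+|r|)}.$$
Apply this to two edges, once conditionally on the responses and once conditionally on the inactive regressors. The covariance of the two edge indicators is then at most the corresponding term of (3). By Corollary 1, the number of edges in $\mathcal I\times\mathcal J$ converges to $\mathrm{Po}(\kappa)$. The expected number of other edges at inactive regressors is $o(pqP_0)=o(1)$.

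To pass to PCS, put $\mathbb B=(m/p)\mathbb U^x\mathbb U^{xT}$, so that $E[\mathbb B]=I$. The entries of $U_i^xU_i^{xT}$ are even functions of a Gaussian vector, and their variances sum to at most one. Their Hermite expansions have no linear term. Hence the covariances of corresponding entries for $i$ and $i'$ sum to at most $(r^x_{ii'})^2$, and
$$E\|\mathbb B-I\|_F^2\le m^2\|R_x\|_F^2/p^2=o(\Delta^2).$$

When $\|\mathbb B-I\|_F\le1/2$, we have $\|\tilde U_i^x-U_i^x\|\le4\|\mathbb B-I\|_F$ for all $i$. So there is a deterministic sequence $a\to0$ such that $\max_i\|\tilde U_i^x-U_i^x\|\le a\Delta$ with probability tending to one.

On that event, the two graphs can differ at an inactive $i$ only if some $|\langle U_i^x,V_j\rangle|$ is within $a\Delta$ of $\rho$. Since $P_0\to0$, we have $\rho\sqrt m\to\infty$. Then (11) gives $-Q'/Q\le C/\Delta$ on $[\rho-\Delta,\rho+\Delta]$. The probability that such a pair $(i,j)$ exists is therefore at most $Ca\,pqP_0$, which tends to zero. $\square$
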